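# ON TREE PARTITIONS, KNAPSACKS, AND A SPLICING TECHNIQUE FOR APPROXIMATE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be an $n$-vertex tree with non-negative integer weights on its vertices and values on its edges. The Tree Partition problem asks for a set of edges of least total value whose removal leaves no component heavier than a given capacity. Johnson and Niemi gave an approximation scheme for it whose running time grows as $n^3/\varepsilon$. We give a deterministic scheme that meets the capacity exactly and takes time $n/\varepsilon$, up to a factor polylogarithmic in $n$, $1/\varepsilon$ and the numbers in the input. The same bound holds for the Partially Ordered Knapsack problem on in-trees and out-trees. The schemes keep their dynamic programming tables unrounded, in compressed form, and combine them by an operation we call "splicing". For Tree Partition we also give a scheme using $O(n\varepsilon^{-2}\log^6(2n/\varepsilon))$ arithmetic operations however large the numbers are, and a faster exact algorithm. Under the Strong Exponential Time Hypothesis, neither exponent in $n/\varepsilon$ can be lowered.

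## 1. Introduction

Consider a tree $T=(V,E)$ with weights $w:V\to Z_0^+$, values $p:E\to Z_0^+$, and an integer capacity $B\ge\max_v w(v)$, where $Z_0^+$ denotes the non-negative integers. A partition of $V$ is *feasible* if each of its sets weighs at most $B$. Its *value* is the total value of the edges that join different sets. The *Tree Partition* problem asks for a feasible partition of least value. We may take the sets to be connected, since splitting a set into its components does not change the value.

In the *Tree Knapsack* problem the edges are directed and the values lie on the vertices. We seek a most valuable set of weight at most $B$ that is *closed*, meaning that it contains all predecessors of its members. In an *out-tree* all arcs point away from a root, and in an *in-tree* they all point toward it.

The first problem arises in dividing a circuit among modules of limited size, and the second in choosing among dependent investments. Both are NP-hard even on stars. We therefore look for *approximation schemes*, which return a feasible solution of relative error at most $\varepsilon$. Let $n=|V|$, let $P$ be the sum of all values, and let $P^*$ be the optimum. We assume that $1/\varepsilon$ is a positive integer and put
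$$L=\lceil\log_2(n+B+P+1/\varepsilon)\rceil .$$
The notation $\tilde O$ hides a fixed power of $L$.

Lukes [13] solved Tree Partition in time $O(nB^2)$. Johnson and Niemi [10] introduced "left-right" dynamic programming, which solves Out-tree Knapsack in time $O(nP^*)$ and Tree Partition in time $O(n^2P^*)$; see also Cho and Shaw [8]. By rounding the values they obtained the schemes in the middle column below.

| Problem | Johnson and Niemi [10] | This paper |
|---|---|---|
| Tree Partition | $O(n^3(1/\varepsilon+\log P^*))$ | $\tilde O(n/\varepsilon)$ |
| In-tree Knapsack | $O(n^3/\varepsilon)$ | $\tilde O(n/\varepsilon)$ |
| Out-tree Knapsack | $O(n^2(1/\varepsilon+\log n))$ | $\tilde O(n/\varepsilon)$ |

We know of no faster published scheme for Tree Partition than that of [10]. However, Kumabe, Maehara and Sin'ya [11] showed how to share left-right computations among all the subtrees of a tree. Their device, which we also use, would give $\tilde O(n^2/\varepsilon)$ when combined with rounding, and this is the fairer standard of comparison.

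More is known about related knapsack problems. Xiao, Fukunaga and Nagamochi [17] give $\tilde O(nl/\varepsilon)$ schemes for trimming a tree with $l$ leaves. For choosing a rooted subtree with unit weights, schemes nearly linear in $n$ for fixed $\varepsilon$ appear in [5,14]. Without precedence constraints, Chen, Lian, Mao and Zhang [7] obtain time $\tilde O(n+\varepsilon^{-\rho})$, where $\rho$ is an exponent for deterministic $(\min,+)$-convolution.

Our main result is the $\tilde O(n/\varepsilon)$ scheme for Tree Partition (Theorem 3). There are two obstacles to it. First, rounding errors add up over the $n$ steps of a dynamic program. Second, Tree Partition poses a knapsack problem at every vertex, whose data are the answers found further down, so errors in one problem are passed to the next.

In Section 2 we deal with the first obstacle, treating a left-right computation as a path problem in an acyclic network, and derive the knapsack schemes. Section 3 supplies the splicing operation on which this rests. With non-negative costs, the path problem is the restricted shortest path problem, for which rounding takes time $\tilde O(mn/\varepsilon)$ on $m$ arcs and $n$ nodes [12]. Ashvinkumar, Bernstein and Karczmarz [4] improved on this by allowing the capacity to be exceeded slightly, and Ashvinkumar [3] has recently given a deterministic near-linear time approximation algorithm. We therefore claim no priority for near-linear dependence on $m$. Our version meets the capacity exactly, is linear in $1/\varepsilon$, and permits costs of both signs that depend on its own earlier answers.

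In Section 4 we deal with the second obstacle by assigning prices to the vertices, and prove the main result. Section 5 uses the same prices for two more Tree Partition algorithms. One is a scheme whose operation count is nearly linear in $n$, quadratic in $1/\varepsilon$, and independent of $B$ and $P$. The other is an exact algorithm that improves the bound of [10] by a factor of $n/\log n$. Section 6 discusses the limits to further improvement.

## 2. Knapsacks, Networks, and the Splicing Approach

A *network* is an acyclic directed multigraph with a source $s$, in which every other node has an entering arc. Each arc $e$ has an integer cost $c(e)$, of either sign, and a weight $w(e)\in\{0,\dots,B+1\}$. All paths start at $s$. A path $\pi$ is *feasible* if $w(\pi)\le B$. We write $\|\pi\|$ for the largest absolute cost of an initial segment of $\pi$.

The left-right method can be put in these terms. List the vertices of an out-tree in depth-first order as $y_1,\dots,y_n$, and let $T_y$ be the subtree rooted at $y$. Take nodes $1,\dots,n+1$, with source $1$, and let two arcs leave each node $i\le n$:

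- an arc to $i+1$, of cost $-p(y_i)$ and weight $w(y_i)$, which accepts $y_i$;
- an arc to $i+|T_{y_i}|$, of cost and weight zero, which rejects all of $T_{y_i}$.

A path to $n+1$ visits $i$ exactly when it has accepted all proper ancestors of $y_i$. These paths therefore correspond to the closed sets.

For an in-tree, the closed sets are the unions of full subtrees. We use the same arcs with their roles exchanged. The first rejects $y_i$ and has cost and weight zero. The second accepts all of $T_{y_i}$, and has cost $-p(T_{y_i})$ and weight $\min\{w(T_{y_i}),B+1\}$.

The usual dynamic program keeps a table at each node, giving for each $q$ the least weight of a path of cost at most $q$. Tables are translated along arcs, and where arcs meet one takes their pointwise minimum. A suitably stored table can be translated cheaply, however long it is. The expensive step is the minimum.

We replace the minimum by a table cut and pasted from a few long pieces of its two arguments. Individual entries of this table may be poor. We ask only that each of its *local averages* be almost as small as the corresponding average of either argument. This property is unaffected by translation, so the width of the averaging is paid for once, at the end of a path.

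In this section and the next, $m$ bounds the number of arcs, $K\ge1$ bounds their absolute costs, and $L=\lceil\log_2(m+B+K+1/\varepsilon)\rceil$. In our applications this is at most a constant times the earlier $L$.

**Theorem 1.** *Let $m,K,B,\varepsilon$ be given, and let the nodes of a network be presented in topological order, each with its entering arcs. There is a deterministic algorithm that answers each node $v$, before seeing the next, with a number $z(v)\in Z\cup\{\infty\}$ such that:*

*(i) If $z(v)<\infty$, there is a feasible path to $v$ of cost at most $z(v)$. It can be recovered with $O(L)$ operations for each arc that enters one of its nodes.*

*(ii) $z(v)\le c(\pi)+\varepsilon\|\pi\|$ for every feasible path $\pi$ to $v$.*

*The algorithm performs $O(mL^6/\varepsilon)$ arithmetic operations on integers of $O(L^2)$ bits.*

We run one computation for each *scale* $R=1,2,4,\dots$, up to the first power of two that is at least $mK$. These $O(L)$ computations proceed side by side. Fix $R$ and set
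$$U=(m+1)(B+1),\qquad d=\lceil\log_2(4(m+1)U)\rceil,\qquad \tau=2^{-d},$$
$$\Delta=\lfloor\varepsilon R/4\rfloor,\qquad \sigma=\frac{\Delta+1}{d+2},\qquad \ell=\max\{1,\lfloor\sigma/18\rfloor\}.$$
Thus $d=O(L)$ and $(m+1)\tau U\le 1/4$.

All intervals below are intervals of integers. Starting at $-R$, lay down consecutive *cells* of $\ell$ integers each until $[-R,2R]$ is covered, and call their union $J$. Since $\sigma/36\le\ell\le R$, we have $|J|\le4R$, and there are $O(L/\varepsilon)$ cells. A *table* is a function $F:Z\to\{0,\dots,U\}$ that equals $B+1$ outside $J$.

The local average of $F$ at an integer $x$ is
$$\langle F\rangle(x)=\sum_{q\in Z}\varphi(q-x)F(q),\qquad\text{where}\quad \varphi(t)=\frac{\kappa}{\cosh(t/\sigma)}$$
and $\kappa$ is chosen so that $\sum_{t\in Z}\varphi(t)=1$. These averages occur only in the analysis. From $e^{-|u|}\le1/\cosh u\le2e^{-|u|}$ we obtain
$$\sum_{|t|>\Delta}\varphi(t)\le4e^{-(\Delta+1)/\sigma}\sum_{t\ge0}\kappa e^{-t/\sigma}\le4e^{-(d+2)}\le\tau. \tag{1}$$

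A *splice* of tables $A$ and $A'$ is a table $C$ with two properties. First, $J$ is divided into $O(L/\varepsilon)$ intervals, on each of which $C$ agrees with one of $A$ and $A'$; the intervals and choices are recorded. Second,
$$\langle C\rangle(x)\le\min\{\langle A\rangle(x),\langle A'\rangle(x)\}+\tau U\qquad\text{for all }x\in Z. \tag{2}$$

We compute a table $F_v$ for each node by the following rules.

(A) For $q\in J$, let $F_s(q)=0$ if $q\ge0$, and $F_s(q)=B+1$ otherwise.

(B) For an arc $e$ leaving $u$ and for $q\in J$, let $A_e(q)=F_u(q-c(e))+w(e)$.

(C) If $e_1,\dots,e_k$ enter $v$, obtain $F_v$ by starting with $A_{e_1}$ and splicing in $A_{e_2},\dots,A_{e_k}$ in turn.

Each arc increases the largest entry by at most $B+1$, so entries never exceed $U$. We let $z(v)$ be the least $q$ such that $F_v(q)\le B$ at some scale, or $\infty$ if there is none. The following lemma is proved in Section 3.

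**Lemma 1.** *Tables can be stored so that each of the following takes $O(L^5/\varepsilon)$ operations on $O(L^2)$-bit integers and leaves earlier tables intact: applying rule (A) or (B), constructing a splice of two tables, and finding the least $q$ with $F(q)\le B$.*

*Proof of Theorem 1.* There are $O(m)$ table operations at each of $O(L)$ scales, which gives the running time.

For (i), suppose that $F_v(q)\le B$ and $v\ne s$. Then $q\in J$. Binary searches in the records of the splices at $v$ identify an arc $e=(u,v)$ with $F_v(q)=F_u(q-c(e))+w(e)$. In particular $F_u(q-c(e))\le B$, so we can continue backward to $s$. We arrive at an entry $F_s(q')\le B$, which forces $q'\ge0$ and $F_s(q')=0$. The path we have traced has weight $F_v(q)\le B$ and cost $q-q'\le q$.

For (ii), take the least scale $R\ge\|\pi\|$. Either $R=1$ and $\Delta=0$, or $R<2\|\pi\|$. In both cases $2\Delta\le\varepsilon\|\pi\|$. Let $\pi$ have nodes $s=v_0,\dots,v_r=v$ and arcs $e_1,\dots,e_r$, and put
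$$x_i=\Delta+c(e_1)+\dots+c(e_i).$$
Every interval $[x_i-\Delta,x_i+\Delta]$ lies in $[-R,2R]\subseteq J$.

Since $F_s$ vanishes on $[0,2\Delta]$, (1) gives $\langle F_s\rangle(x_0)\le\tau U$. The equation in (B) can fail only outside $J$, so (1) also gives
$$\langle A_{e_i}\rangle(x_i)\le\langle F_{v_{i-1}}\rangle(x_{i-1})+w(e_i)+\tau U.$$
If $k_i$ arcs enter $v_i$, at most $k_i-1$ applications of (2) now yield
$$\langle F_{v_i}\rangle(x_i)\le\langle F_{v_{i-1}}\rangle(x_{i-1})+w(e_i)+k_i\tau U.$$
As $\sum k_i\le m$, it follows that
$$\langle F_v\rangle(x_r)\le w(\pi)+(m+1)\tau U\le B+\tfrac14 .$$
If $F_v$ were at least $B+1$ throughout $[x_r-\Delta,x_r+\Delta]$, this average would be at least $(1-\tau)(B+1)\ge B+\frac34$. The entries are integers, so $F_v(q)\le B$ for some $q\le x_r+\Delta=c(\pi)+2\Delta$. □

**Theorem 2.** *On an in-tree or out-tree, a closed set of weight at most $B$ and value at least $(1-\varepsilon)P^*$ can be found deterministically with $O(nL^6/\varepsilon)$ operations on $O(L^2)$-bit integers.*

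*Proof.* The networks described above have $2n$ arcs, with costs in $[-P,0]$. The path of an optimal set has $c(\pi)=-P^*$ and $\|\pi\|=P^*$. Apply Theorem 1 at node $n+1$. □

## 3. How to Splice Two Tables

We shall see that one cut in each cell is enough. The averaging function is nearly constant on a cell, and the cut can be placed so that, on each side of it, the same table is preferred wherever the average is centered.

Call a real polynomial *flat* if it has the form
$$\psi(t)=1+\sum_{j=1}^d\alpha_j(t/\ell)^j,\qquad|\alpha_j|\le6^{-j}.$$
Note that $\sum_j|\alpha_j|\le1/5$.

**Lemma 2.** *For every integer $y$ there is a flat polynomial $\psi$ such that*
$$|\varphi(y+t)-\varphi(y)\psi(t)|\le\tau\,\varphi(y+t)\qquad(t=0,\dots,\ell-1).$$

*Proof.* If $\ell=1$, take $\psi=1$. Otherwise $\ell\le\sigma/18$. We have $\varphi(y+t)=\varphi(y)f(t/\sigma)$, where
$$f(\zeta)=\frac1{\cosh\zeta+\tanh(y/\sigma)\sinh\zeta}.$$
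For complex $|\zeta|\le1/3$, the denominator differs from $1$ by at most $e^{1/3}-1<1/2$. Hence $f$ is analytic on this disk and satisfies $|f-1|\le1$ there. By Cauchy's estimate, $f(\zeta)=1+\sum_{j\ge1}f_j\zeta^j$ with real coefficients $|f_j|\le3^j$.

Put $\alpha_j=f_j(\ell/\sigma)^j$, so that $|\alpha_j|\le6^{-j}$. For $0\le t<\ell$ we then have $f(t/\sigma)\ge4/5$. The terms of degree greater than $d$ total at most $6^{-d}/5\le\frac45\tau$ in absolute value, and deleting them gives $\psi$. □

Now let $D(0),\dots,D(\ell-1)$ be integers; they will be the differences of two tables on a cell. For an interval $I\subseteq[0,\ell-1]$, define the moments
$$\mu_j(I)=\sum_{t\in I}D(t)(t/\ell)^j\qquad(0\le j\le d),$$
with $0^0=1$. Call $I$ *steady* if $|\mu_j(I)|\le5|\mu_0(I)|$ for all these $j$. If $I$ is steady and $\psi$ is flat, then
$$\Big|\sum_{t\in I}D(t)\psi(t)-\mu_0(I)\Big|\le|\mu_0(I)|. \tag{3}$$
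So the weighted sum is non-negative when $\mu_0(I)\ge0$, and non-positive when $\mu_0(I)\le0$.

**Lemma 3.** *For any $D$, the interval $[0,\ell-1]$ can be divided into at most two steady intervals. Finding them requires the moments of $O(L)$ intervals and $O(L^2)$ further operations.*

*Proof.* Let $S(t)=D(0)+\dots+D(t)$, with $S(-1)=0$. For $1\le j\le d$ put
$$\omega_j(t)=\frac{(t+1)^j-t^j}{\ell^j}.$$
For each $j$ these numbers are positive and sum to $1$ over $[0,\ell-1]$. Summation by parts gives, for $I=[t_1,t_2]$,
$$\mu_j(I)=S(t_2)\Big(\frac{t_2+1}{\ell}\Big)^j-S(t_1-1)\Big(\frac{t_1}{\ell}\Big)^j-\sum_{t\in I}S(t)\omega_j(t). \tag{4}$$
For non-empty $I$ define
$$\nu(I)=\max_{1\le j\le d}\frac{\big|\sum_{t\in I}S(t)\omega_j(t)\big|}{\sum_{t\in I}\omega_j(t)}.$$
The denominators telescope. By (4), $\nu(I)$ can therefore be computed in $O(d)$ operations from the moments of $I$ and of $[0,t_1-1]$.

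If $I$ is divided into $I_1$ and $I_2$, the triangle inequality shows that $\nu(I)\le\max\{\nu(I_1),\nu(I_2)\}$. Starting from $[0,\ell-1]$, repeatedly bisect the current interval and keep a half with the larger $\nu$. After $O(L)$ steps a single point $k$ remains. Put $M=\nu(\{k\})=|S(k)|$.

The value of $\nu$ never decreased during this search, so every discarded half has $\nu\le M$. Each of $[0,\ell-1]$, $[0,k]$ and $[k+1,\ell-1]$ is a disjoint union of discarded halves and possibly $\{k\}$. For each of these three intervals $I$ we thus have
$$\Big|\sum_{t\in I}S(t)\omega_j(t)\Big|\le M\qquad(1\le j\le d). \tag{5}$$

Suppose first that $|S(\ell-1)|\ge M/2$. For the whole interval, (4) and (5) give $|\mu_j|\le|S(\ell-1)|+M\le3|\mu_0|$. It is steady, and we make no cut.

Otherwise $|S(\ell-1)|<M/2$, so $k<\ell-1$, and we cut after $k$. On $[0,k]$ we have $|\mu_0|=M$ and $|\mu_j|\le2M$. On $[k+1,\ell-1]$ we have $|\mu_0|\ge M/2$ and $|\mu_j|\le M/2+M+M$. Both intervals are steady. □

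*Proof of Lemma 1.* We first construct the splice of $A$ and $A'$. On the cell beginning at $q_0$, apply Lemma 3 to $D(t)=A(q_0+t)-A'(q_0+t)$. On each resulting interval $I$, let $C$ copy $A$ if $\mu_0(I)\le0$, and $A'$ otherwise.

To prove (2), fix $x$ and let $G$ be either $A$ or $A'$. On $I$, the difference $C-G$ is either zero, or $D$ with $\mu_0(I)\le0$, or $-D$ with $\mu_0(I)>0$. In each case (3) gives
$$\sum_{t\in I}(C-G)(q_0+t)\,\psi(t)\le0$$
for every flat $\psi$. Take the $\psi$ provided by Lemma 2 for $y=q_0-x$. Since $|C-G|\le U$,
$$\sum_{t\in I}(C-G)(q_0+t)\,\varphi(y+t)\le\tau U\sum_{t\in I}\varphi(y+t).$$
Outside $J$ the tables agree. Summing over all intervals of all cells gives $\langle C\rangle(x)-\langle G\rangle(x)\le\tau U$, which is (2).

It remains to describe the storage. We keep a sequence of length $O(R)$ at the leaves of an AVL tree, whose height is $O(L)$. Nodes are never altered once created, so subtrees may be shared within a sequence and between sequences. This is the path-copying method [9], used for compressed strings by Rytter [15].

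Each node carries an additive tag, and represents the concatenation of its children's sequences with the tag added to every entry. If that sequence is $G(0),\dots,G(k-1)$, the node stores its height, the length $k$, the minimum entry, and the integers
$$\sum_{t<k}t^jG(t)\quad\text{and}\quad\sum_{t<k}t^j\qquad(0\le j\le d).$$
These have $O(L^2)$ bits. By the binomial theorem, moving the origin of $t$ takes $O(d^2)$ operations. A node's data can thus be computed from its tag and its children's data in $O(L^2)$ operations.

Adding a constant to a sequence creates one new root. The standard AVL split and concatenation each create $O(L)$ nodes; before a node is taken apart, its tag is passed to fresh copies of its children. A constant sequence is made by repeated doubling followed by one split, again with $O(L)$ nodes. Each of these steps costs $O(L^3)$ operations. So does finding the moments of an interval, since we can split it off and move the origin.

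Rules (A) and (B) need $O(1)$ such steps. The first entry that is at most $B$ is found by descending the tree, guided by the minima. For a splice, Lemma 3 costs $O(L^4)$ operations per cell, with fractions compared by cross-multiplication. The chosen pieces are then split off and concatenated. There are $O(L/\varepsilon)$ cells, so the total is $O(L^5/\varepsilon)$. □

## 4. The Tree Partition Problem

Root $T$ arbitrarily. For a non-root vertex $x$, write $p(x)$ for the value of the edge to its parent. The *top* of a non-empty connected set $X$ is its vertex nearest the root. Its *boundary value* $b(X)$ is the sum of $p(x)$ over all $x\notin X$ whose parent lies in $X$. We call $X$ a *block* if $w(X)\le B$. The value of a partition into blocks is the sum of their boundary values.

The algorithm of [10] finds the best block with top $v$, for each $v$, given the optima of the subtrees below. An error proportional to the optimum for $T_v$ could be incurred again at every ancestor of $v$. We shall instead make the error proportional to the boundary value of a single block.

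To this end we give each vertex an integer *price* $a(v)\ge0$, treating children before parents. Exact prices of this kind are the dual variables for packing and covering a tree by subtrees [2,6]. Once the proper descendants of $v$ have prices, a connected set $X$ with top $v$ has a *reduced cost* and a *gross cost*,
$$r(X)=b(X)-a(X-\{v\}),\qquad g(X)=b(X)+a(X-\{v\}).$$

Suppose that at $v$ we can find an integer $z_v$ and a block $X_v$ with top $v$ such that
$$r(X_v)\le z_v\le r(X)+\frac\varepsilon3\,g(X)\qquad\text{for every block }X\text{ with top }v. \tag{6}$$
We then set $a(v)=\max\{0,z_v\}$. When all vertices have prices, we form a partition $\Pi$ by taking the block chosen at the root, removing it, and doing the same in each remaining subtree.

**Lemma 4.** *Let $0\le\varepsilon\le1$. If (6) holds at every vertex treated so far, then every block $X$ whose top has been treated satisfies*
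$$a(X)\le(1+\varepsilon)\,b(X). \tag{7}$$
*If (6) holds at all vertices, then $\Pi$ has value at most $(1+\varepsilon)P^*$.*

*Proof.* We prove (7) by induction on the top $v$. The set $X-\{v\}$ is a disjoint union of blocks whose tops are children of $v$, and their boundary values total at most $b(X)$. Hence
$$a(X-\{v\})\le(1+\varepsilon)\,b(X).$$
This proves (7) if $a(v)=0$. It also shows that $g(X)\le3b(X)$. If $a(v)=z_v$, then (6) gives
$$a(X)\le r(X)+\varepsilon b(X)+a(X-\{v\})=(1+\varepsilon)\,b(X).$$

Summing (7) over the blocks of an optimal partition gives $a(V)\le(1+\varepsilon)P^*$. On the other hand, $r(X_v)\le z_v\le a(v)$ says that $b(X_v)\le a(X_v)$. Summing over the blocks of $\Pi$ shows that its value is at most $a(V)$. □

Since $\{v\}$ is a block, (7) implies that every price is at most $2P$.

We now obtain (6) for all vertices from a single network, using the sharing device of [11]. At each non-leaf $v$, call one child with a largest subtree *heavy* and the others *light* [16]. The subtree of a light child has at most half as many vertices as that of its parent. A downward path therefore enters at most $\log_2n$ light children.

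For each $v$, list the vertices in the subtrees of its light children as $y_1,\dots,y_k$, taking one subtree after another, each in depth-first order. Create nodes $[v,1],\dots,[v,k+1]$ and $[v]$, with the following arcs.

(D) If $v$ is a leaf, join $s$ to $[v,1]$ by an arc of cost and weight zero. Otherwise let $h$ be its heavy child. Join $s$ to $[v,1]$ with cost $p(h)$, and $[h]$ to $[v,1]$ with cost $-a(h)$. Both arcs have weight zero.

(E) For $1\le i\le k$, join $[v,i]$ to $[v,i+1]$ with cost $-a(y_i)$ and weight $w(y_i)$. Also join $[v,i]$ to $[v,i+|T_{y_i}|]$ with cost $p(y_i)$ and weight zero.

(F) Join $[v,k+1]$ to $[v]$ with cost zero and weight $w(v)$.

Each vertex occurs in at most $\log_2n$ lists, so there are at most $3n+2n\log_2n$ arcs.

**Lemma 5.** *The paths to $[v]$ correspond one-to-one to the connected sets $X$ with top $v$. The path for $X$ has weight $w(X)$. Its positive costs total $b(X)$, and its negative costs total $-a(X-\{v\})$. Apart from $s$, it visits only nodes created for vertices of $X$.*

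*Proof.* Use induction from the leaves, where the claim is immediate. In (D), the arc from $s$ excludes $T_h$ and pays for the edge above $h$. The arc from $[h]$ extends the path for a connected set with top $h$, and subtracts the one price, $a(h)$, which that path omitted.

As in Section 2, the arcs (E) choose in each light subtree a set that is either empty or connected with the light child as its top. They subtract the price of each accepted vertex and pay for the edge above each rejected subtree. Finally, (F) adds $v$. These choices describe each connected set with top $v$ exactly once, with the stated totals. The path uses nodes created for $h$ only if $h\in X$, which gives the last claim. □

**Theorem 3.** *For every instance of Tree Partition, a feasible partition of value at most $(1+\varepsilon)P^*$ can be found deterministically with $O(nL^7/\varepsilon)$ arithmetic operations on $O(L^2)$-bit integers, and hence in time $\tilde O(n/\varepsilon)$.*

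*Proof.* Run the algorithm of Theorem 1 with accuracy $\varepsilon/3$, $K=2P+1$, and $m=\lceil3n+2n\log_2n\rceil$. Treat children before parents. On reaching $v$, present the nodes created for $v$ and put $z_v=z([v])$. The arcs involved depend only on prices of proper descendants of $v$. These are already known, and by Lemma 4 they are at most $2P$.

By Lemma 5, the path $\pi$ of a block $X$ with top $v$ is feasible and has $c(\pi)=r(X)$ and $\|\pi\|\le g(X)$. Part (ii) of Theorem 1 therefore gives the upper bound in (6). In particular $z_v$ is finite, because $\{v\}$ is a block. Part (i) provides a block $X_v$ with $r(X_v)\le z_v$. Lemma 4 now bounds the value of $\Pi$.

Computing the prices takes $O(mL^6/\varepsilon)$ operations. We recover $X_v$ only when it belongs to $\Pi$. By Lemma 5 the paths of these blocks share no node except $s$, so recovering all of them takes $O(mL)$ operations. □

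## 5. Large Numbers and Exact Solutions

The bounds in [10] count an arithmetic operation on input-sized numbers as one step, and do not depend on $B$. Theorem 3 does depend on $\log B$. We now give two algorithms that use only $O(L)$-bit numbers and can be compared with [10] in its own model. The first combines Lemma 4 with balanced merging of approximate lists along heavy paths, as in [5,14].

**Theorem 4.** *A feasible partition of value at most $(1+\varepsilon)P^*$ can be found deterministically with $O(n\varepsilon^{-2}\lambda^6)$ arithmetic operations, including integer division, where $\lambda=\log_2(2n/\varepsilon)$.*

*Proof.* We first make the values small. Among $0$ and the edge values, let $\gamma$ be the least number such that cutting all edges of value at most $\gamma$ is feasible. Sorting and binary search find it in $O(n\lambda)$ steps. If $\gamma=0$ we are done. Otherwise $\gamma\le P^*\le n\gamma$. Replace each $p(e)$ by
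$$\min\{\lfloor np(e)/(\varepsilon\gamma)\rfloor,\;3n^2/\varepsilon\}.$$
The new optimum is at most $nP^*/(\varepsilon\gamma)\le n^2/\varepsilon$. A partition within a factor $1+\varepsilon$ of it cuts no edge whose value was capped, and so has original value at most $(1+\varepsilon)P^*+\varepsilon\gamma$. Having halved $\varepsilon$ at the outset, we may thus assume that $\log(P+1)=O(\lambda)$.

Next we describe the connected sets by a shallow circuit. Its gates take unions and sums of sets of (cost, weight) pairs, where $+$ denotes the set of all pairwise sums. Let $\mathcal X_v$ consist of the pairs $(r(X),w(X))$ for connected $X$ with top $v$, and put
$$H_v=\{(0,w(v))\}+\sum_{x\text{ a light child of }v}\Big(\{(p(x),0)\}\cup\big(\{(-a(x),0)\}+\mathcal X_x\big)\Big).$$
We evaluate this sum by a balanced binary tree. If $v$ has heavy child $h$, then $\mathcal X_v=(M_v+\mathcal X_h)\cup N_v$, where
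$$M_v=H_v+\{(-a(h),0)\},\qquad N_v=H_v+\{(p(h),0)\}.$$
For a leaf take $M_v=\emptyset$ and $N_v=H_v$. Maps of the form $\mathcal X\mapsto(M+\mathcal X)\cup N$ compose by the rule
$$(M,N)\circ(M',N')=(M+M',\,(M+N')\cup N).$$

Number each maximal path of heavy edges $1,2,\dots$ from its leaf upward, allowing paths of one vertex. At position $j$, form the composite map for each dyadic interval $[i2^k+1,(i+1)2^k]$ that ends at $j$, using the maps of its two halves when $k>0$. Obtain $\mathcal X$ at position $j$ by applying the map of the longest such interval to the set $\mathcal X$ at the position just before that interval. At position $0$ use $\emptyset$.

The circuit has $O(n)$ gates, and its inputs are single pairs or $\emptyset$. Each heavy path contributes $O(\lambda)$ to the depth, so the total depth is $O(\lambda^2)$. Prices enter only as inputs, and each is known by the time it is needed.

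A *term* of a gate is a collection of input pairs obtained by following one operand of each union and both operands of each sum. It has a total cost $c$, a total weight $w$, and a total absolute cost $g$. We have used only the associative, commutative and distributive laws. Hence the terms for $\mathcal X_v$ correspond to the connected sets $X$ with top $v$, with $(c,w,g)=(r(X),w(X),g(X))$. A term of any gate uses each price and each edge value at most once, so $g=O(nP)$.

We evaluate the circuit approximately. Choose $\delta=\Theta(\varepsilon/\lambda^2)$, with $1/\delta$ an integer, so that $\theta_i=(1+\delta)^i-1\le\varepsilon/3$ at every depth $i$. Take the grid $0,\pm u_1,\pm u_2,\dots$, where $u_1=1$ and $u_{j+1}=u_j+\max\{1,\lfloor\delta u_j\rfloor\}$. After each gate, round every cost up to the grid and keep one lightest pair for each cost.

Rounding takes an integer $x$ to at most $x+\delta|x|$, and this bound is increasing in $x$. So if $x\le c+\theta_{i-1}g$ and $|c|\le g$, the rounded cost is at most $c+\theta_ig$. Induction now gives two facts about a gate of depth $i$:

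- For each term there is a stored pair of weight at most $w$ and cost at most $c+\theta_ig$.
- Each stored pair comes from a term of the same weight, and its cost lies between that term's $c$ and $c+\theta_ig$.

Let $z_v$ be the least cost of a pair of weight at most $B$ stored for $\mathcal X_v$, and let $X_v$ be the set from which it comes. The two facts give (6), so Lemma 4 applies.

Stored costs are $O(nP)$ in absolute value. Only $O(\lambda/\delta)=O(\lambda^3/\varepsilon)$ grid points are therefore needed. A gate takes time quadratic in this number: for each pair in one list, scan the other list and the grid together. This gives the stated bound. Back pointers recover the blocks of $\Pi$ in $O(n\lambda^2)$ steps, since their terms contain $O(n)$ input pairs in all. □

The exact algorithm needs only the network of Section 4. Its gain over [10] is due to the sharing device of [11].

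**Theorem 5.** *An optimal partition can be found with $O(n\log(2n)\,(1+\min\{B,P^*\}))$ arithmetic operations.*

*Proof.* For the bound in $B$, store at each node the least cost of a path of each weight $0,\dots,B$. This takes $O(B+1)$ steps per arc and gives (6) with $\varepsilon=0$.

For the bound in $P^*$, try $Q=1,2,4,\dots$. At each node store, for each $q\in[-Q,Q]$, the least weight of a path $\pi$ with $c(\pi)=q$ and $\|\pi\|\le Q$. Let $z_v$ be the least $q$ whose entry at $[v]$ is at most $B$. If there is none, abandon this $Q$.

The induction in Lemma 4 works with $\varepsilon=0$ when restricted to blocks with $b(X)\le Q$. Indeed, the components of $X-\{v\}$ are again such blocks, so $a(X-\{v\})\le b(X)\le Q$. By Lemma 5 the path of $X$ has $\|\pi\|\le Q$. Thus $z_v\le r(X)$, and $a(X)\le b(X)$ follows.

If $Q\ge P^*$, all blocks of an optimal partition are of this kind. So is the intersection of $T_v$ with the optimal block containing $v$, which shows that the trial is not abandoned. Summing as in Lemma 4 shows that $\Pi$ is optimal. We may therefore stop as soon as $\Pi$ has value at most $Q$, which happens exactly when $Q\ge P^*$. The trials cost $O(P^*+1)$ steps per arc altogether. Running the two methods alternately gives the theorem. □

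## 6. Concluding Remarks

We have obtained $\tilde O(n/\varepsilon)$ schemes for Tree Partition and for the knapsack problem on in-trees and out-trees. The exponent of $n$ cannot be lowered, since the input must be read. For the exponent of $1/\varepsilon$ we appeal to a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under the Strong Exponential Time Hypothesis (SETH), for every $\eta>0$ there is a $\beta>0$ such that Subset Sum with $k$ numbers and target $t$ cannot be solved in time $O(t^{1-\eta}2^{\beta k})$. The following consequence is routine.

**Theorem 6.** *Under SETH, none of these three problems has an approximation scheme with running time $(nL)^{O(1)}\varepsilon^{-(1-\eta)}$ for a fixed $0<\eta<1$.*

*Proof.* Given positive integers $x_1,\dots,x_k\le t$, form a star with $B=t$ whose center has weight zero. Give leaf $i$ weight $x_i$ and its edge value $x_i$. The optimal partition has value $\sum x_i-t$ exactly when some subset sums to $t$.

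For the knapsack problems, let values equal weights and direct all arcs toward the center or all away from it. The optimum is $t$ exactly when such a subset exists.

In each case $P^*\le kt$, so a scheme run with $1/\varepsilon=kt+1$ returns an optimal solution. It would solve Subset Sum in time $k^{O(1)}t^{1-\eta/2}$, contrary to [1]. □

This does not exclude a bound of the form $\tilde O(n+\varepsilon^{-c})$ for Tree Partition, and we do not know whether one is possible. Nor do we know whether the linear dependence on $1/\varepsilon$ in Theorem 3 can be combined with the independence of $B$ in Theorem 4. Our knapsack networks do not cover trees with arbitrarily directed arcs. Finally, the powers of $L$ in our bounds are large, and they would have to be reduced before splicing could be expected to compete in practice.
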